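# The optimal rate of line samplers in high dimension with heavy-tailed target distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a scale mixture of normal distributions on $\mathbb R^d$, such as the Student $t$-distribution, Kamatani showed that the random walk Metropolis (RWM) algorithm needs about $d^2$ iterations, whatever its increment distribution. We ask whether this is the price of moving along lines chosen without looking at the state. We allow any update along the line that preserves the target, including non-reversible updates with auxiliary variables. If the directions are independent and identically distributed, the rate is still $d^2$. If they come in any order but the updates are RWM steps, it is again $d^2$. When both restrictions are removed, the optimal rate is exactly $d^{3/2}$. It is attained by a cyclic coordinate-wise Metropolis algorithm that recycles the uniform variables of its accept–reject steps.

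**Keywords:** Markov chain; Consistency; Lifting; Overrelaxation; Systematic scan

## 1 Introduction

Many Markov chain Monte Carlo (MCMC) methods first choose a direction, without reference to the current state, and then move along the line in that direction. The RWM algorithm, hit-and-run and the single-site Gibbs sampler are examples. We call such methods line samplers. Their user has two choices to make: the order of the directions and the update along each line.

For light-tailed product targets, the Gaussian RWM algorithm needs of order $d$ iterations (Roberts et al. [1997]). Heavy tails are more expensive. Kamatani [2014] proved that for normal scale mixtures its rate of weak consistency is $d^2$, and that no symmetric increment distribution achieves $d^{2-\delta}$ for any $\delta>0$. Later non-asymptotic bounds agree with this. For the $t$-distribution with $\nu$ degrees of freedom, Qin [2026], following Andrieu et al. [2023], obtained warm-start mixing times $O(d^{2+2/\nu})$ for RWM and $O(d^2)$ for the random-scan Gibbs sampler. Methods designed for heavy tails use state-dependent directions or transform the space (Kamatani [2018], Yang et al. [2024], Brešar and Mijatović [2026]).

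Two classical devices suppress diffusive behaviour. The first is lifting, that is, non-reversible dynamics with auxiliary variables (Gustafson [1998], Diaconis et al. [2000]). In one dimension it doubles the polynomial convergence rate for heavy-tailed targets (Liu et al. [2026]). General bounds limit its gain to a square root (Chen et al. [1999]; see M. Gao et al. [2026] for subgeometric diffusions), which leaves room for any rate between $d$ and $d^2$.

The second device is overrelaxation in a fixed order (Adler [1981], Neal [1998]). Its acceleration is well understood for Gaussian targets, where the updates are linear (Fox and Parker [2017]). However, for a normal scale mixture the overrelaxed move $x_i\mapsto-x_i$ does not change the slow variable $\|x\|$.

Kamatani's lower bound combines reversibility with a geometric fact: a line chosen independently of $x$ is almost tangent to the sphere through $x$. It is natural to ask how much of the bound is due to the geometry alone. What is the best rate among all line samplers? We are not aware of earlier work on this question. The answer is as follows.

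| Update along the line | i.i.d. directions | Directions in any order |
|---|---|---|
| RWM step | $d^2$ (Kamatani [2014]) | $d^2$ (Theorem 3.2) |
| Arbitrary, with auxiliary variables | $d^2$ (Theorem 3.1) | $d^{3/2}$ (Theorems 3.3 and 3.4) |

Thus neither a better update nor a better order improves the rate, but together they gain exactly a factor $\sqrt d$. The two new $d^2$ bounds come from inequalities that hold for general targets.

Section 2 defines the samplers and the notion of rate. Section 3 states and discusses the results, and Section 4 proves them. A technical lemma is proved in Appendix A.

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Those of $L^2$ are $\|\cdot\|_2$ and $(\cdot,\cdot)$. We write $\phi_d(x;y)$ for the density of $N_d(0,yI_d)$, and $r_d(x)=\|x\|^2/d$.

## 2 Line samplers in high dimension

### 2.1 The target distribution

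Let $Q$ be a probability measure on $(0,\infty)$ that does not depend on $d$. The target $P_d$, with density $p_d$, is the law of $X$ in the model
$$
Y\sim Q,\qquad X\mid Y\sim N_d(0,YI_d).\tag{2.1}
$$

**Assumption 1.** $Q$ has a strictly positive, continuously differentiable density $q$.

We assume this throughout. It is weaker than the assumption in Kamatani [2014], and it covers the Student $t$-distributions and the non-Gaussian rotationally symmetric stable distributions.

### 2.2 Line samplers

Let $P$ be a probability measure on $\mathbb R^d$. Let $\mu$ be a probability measure on $\mathbb R^d\times\mathcal Z$ with first marginal $P$, where $\mathcal Z$ is any standard Borel space. For a unit vector $e$, an *update along $e$* is a $\mu$-invariant Markov kernel whose moves $(x,z)\to(x',z')$ satisfy $x'-x\in\mathbb Re$.

**Definition 1 (Line sampler).** Let $(e_m,K_m)_{m\ge1}$ be a deterministic or random sequence in which $K_m$ is an update along $e_m$. Independently draw $(X_0,Z_0)\sim\mu$, and apply $K_1,K_2,\dots$ in turn. The resulting process $(X_m)$ is a *line sampler* for $P$. It has a *random scan* if the $e_m$ are i.i.d. and $K_m=K_{e_m}$ for a measurable family $(K_e)$.

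Conditionally on the directions, every $X_m$ has law $P$. When $P=P_d$, all the ingredients may depend on $d$ and $Q$.

**Example 1.** An RWM step proposes $x+W$, where $W$ has a symmetric law $S$, and accepts with probability $\min\{1,p(x+W)/p(x)\}$. Given the line spanned by $W$, the increment is still symmetric. Hence the RWM algorithm is a random-scan line sampler. More generally, step $m$ may use its own symmetric law $S_m$. We call this an *RWM scan*. It includes coordinate-wise RWM in any fixed order.

**Example 2.** Hit-and-run and coordinate-wise Gibbs, slice and overrelaxed samplers are line samplers. So is the guided walk of Gustafson [1998], where $z$ holds one sign for each coordinate.

### 2.3 A Metropolis update with a recycled uniform variable

For $t>0$, let $t^*$ be the other solution of $t^*e^{-t^*}=te^{-t}$, with $1^*=1$. If $t\sim\chi^2_1$, the density of $\log t$ is proportional to $(te^{-t})^{1/2}$. So $\log t\mapsto\log t^*$ exchanges points of equal density. Its Metropolis–Hastings ratio is its absolute Jacobian,
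$$
J(t)=\frac{t-1}{1-t^*},\qquad J(1)=1.
$$
We accept this move by means of a variable $v\in[0,1]$, which is transformed and kept for the next visit:
$$
\tau(t,v)=\begin{cases}\big(t^*,\ 1-v/J(t)\big)&\text{if }v<J(t),\\ \big(t,\ v-J(t)\big)&\text{otherwise.}\end{cases}
$$

Moves between points of equal density go back to Creutz [1987] and Brown and Woch [1987]. Keeping the uniform variable in the state is an idea of Murray and Elliott [2012] and Neal [2020]. The particular rule $\tau$ is chosen for identity (2.2) below. It makes sums of $t-1$ along an orbit telescope, as in herding (Welling [2009]).

**Lemma 2.1.** *Let $t\sim\chi_1^2$ and $v\sim U(0,1)$ be independent, and set $\rho(t,v)=v(t^*-1)$. Then $\tau$ preserves the law of $(t,v)$, and*
$$
\rho(\tau(t,v))=\rho(t,v)+t-1.\tag{2.2}
$$
*Write $k(a,v)$ for the right-hand side as a function of $a=\log t$. It is smooth in $a$, and*
$$
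|k|+|\partial_ak|+|\partial_a^2k|\le C(1+|a|+e^{2a}),\qquad \mathbb E[k\cdot(t-1)]=1,\qquad \mathbb E[\partial_ak]=\tfrac12.\tag{2.3}
$$

**Definition 2 (Recycling sampler).** Let $\mu_d$ be the law of $(X,Y,V)$, where $(X,Y)$ follows (2.1) and $V$ is independent and uniform on $[0,1]^d$. Set $\epsilon=d^{-1/2}$. Starting from $(x,y,v)\sim\mu_d$, repeat the following sweep.

1. For $i=1,\dots,d$, update coordinate $i$. With probability $1-\epsilon$, replace $(x_i^2/y,v_i)$ by its image under $\tau$, keeping $y$ and the sign of $x_i$. Otherwise redraw $(x_i,v_i)$ from $N(0,y)\otimes U(0,1)$.
2. Propose $y'=r_d(x)^2/y$, and accept it with probability
$$
\alpha=\min\Big\{1,\frac{y'q(y')\phi_d(x;y')}{y\,q(y)\phi_d(x;y)}\Big\}.
$$

A sweep counts as $d$ iterations, one for each coordinate. Step 2 does not move $x$ and is part of the last iteration.

Each update in Step 1 preserves $\mu_d$ by Lemma 2.1. Step 2 is a Metropolis step for the reflection of $\log y$ about $\log r_d(x)$, so it is $\mu_d$-reversible. Hence the recycling sampler is a line sampler for $P_d$.

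### 2.4 Consistency

We use the criterion of Kamatani [2014]. For a process $(X_m^d)$ with marginals $P_d$, put
$$
\mathrm{Err}_M(f)=\frac1M\sum_{m=0}^{M-1}f(X_m^d)-P_d(f).
$$

**Definition 3 (Weak consistency).** The sequence of processes is *weakly consistent with rate $T_d$* if $\mathrm{Err}_{M_d}(f_d)\to0$ in probability whenever $M_d\to\infty$, $M_d/T_d\to\infty$, and $f_d$ is a fixed bounded continuous function of a fixed number of coordinates. It is weakly consistent *with respect to $r_d$* if the same holds for bounded continuous functions of $r_d$.

We say that *the rate is at least $T_d^*$* if every rate $T_d$, in either sense, satisfies $\liminf T_d/T_d^*>0$.

## 3 Main results

### 3.1 Two classes of samplers with rate $d^2$

First we keep the directions random and allow arbitrary updates.

**Proposition 3.1.** *Consider a random-scan line sampler for any $P$, with direction law $\Gamma$. Let $f\in L^2(P)$. Let $(f_e)$ be a jointly measurable family in which $f_e$ is constant on every line of direction $e$. Then*
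$$
\mathbb E|f(X_m)-f(X_0)|^2\le12m\int\|f-f_e\|_2^2\,\Gamma(de).
$$

For the best choice of $f_e$, the integral is the Dirichlet form of the sampler that draws exactly from $P$ along the line. So under a random scan the motion is at most diffusive, however the sampler is lifted.

**Theorem 3.1.** *For any sequence of random-scan line samplers for $P_d$, the rate is at least $d^2$.*

Next we keep RWM steps and allow any order. A product of such steps need not be reversible. The following extends to such products the limitation on energy changes that Caracciolo et al. [1994] found for reversible Metropolis chains.

**Proposition 3.2.** *Consider an RWM scan for any $P$ with positive density $p$. If $f$ is a bounded $L$-Lipschitz function of $\log p$, then*
$$
\mathbb E|f(X_m)-f(X_0)|^2\le4L^2m.
$$

**Theorem 3.2.** *For any sequence of RWM scans for $P_d$, the rate is at least $d^2$.*

Under the assumptions of Kamatani [2014], the Gaussian RWM algorithm attains the bound in both theorems, by Proposition 3.3 and Theorem 3.4 of that paper.

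### 3.2 The optimal rate among all line samplers

The geometry alone gives a smaller bound.

**Theorem 3.3.** *For any sequence of line samplers for $P_d$, the rate is at least $d^{3/2}$.*

Our main result is that this bound is attained, uniformly over bounded functions of the whole vector.

**Theorem 3.4.** *For the recycling sampler, $M_d/d^{3/2}\to\infty$ implies*
$$
\sup_f\ \mathbb E\,|\mathrm{Err}_{M_d}(f)|^2\to0,
$$
*where the supremum is over measurable $f:\mathbb R^d\to[-1,1]$. In particular, the sampler is weakly consistent with rate $d^{3/2}$ in both senses, and this rate is optimal among line samplers.*

The mechanism is an approximate conservation law. With $t_i=x_i^2/y$, let
$$
\xi=\epsilon\sum_{i=1}^d(t_i-1),\qquad \eta=\epsilon\sum_{i=1}^d\big(\rho(t_i,v_i)-\mathbb E\rho\big),\qquad \zeta=\xi+\eta.\tag{3.1}
$$
Apart from the redraws, (2.2) says that $\eta$ after Step 1 equals $\zeta$ before it. We show that $\zeta$ after an accepted Step 2 equals $\eta$ before it, up to $O(\epsilon)$. So $\zeta$ persists for about $\sqrt d$ sweeps. It is correlated with the increment of $\log y$, which has size $d^{-1/2}$, and it therefore acts as a momentum.

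### 3.3 Discussion

- If the updates of Definition 2 are applied to i.i.d. coordinates, Theorem 3.1 applies. Randomising the order alone thus costs a factor of order at least $\sqrt d$.

- No reversible update can satisfy an identity like (2.2). The increment of $\rho$ would then have a symmetric law, whereas $\chi^2_1-1$ is skewed. This is why we recycle $v$.

- There is no corresponding gain for the target $N_d(0,I_d)$. For any line sampler, given the directions, $\|X_m\|^2-\|X_0\|^2$ is a difference of two $\chi_j^2$ variables with $j\le m$. Hence the standardised radius $\sqrt d(r_d-1)$ is frozen for $m=o(d)$, as it is for RWM.

- Our lower bounds do not cover directions that depend on the state. For example, the mixed preconditioned Crank–Nicolson algorithm of Kamatani [2018] has rate $d$ for $P_d$. The model (2.1) is a test case for what coordinate-wise methods can do with a shared scale parameter.

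- We have not identified a scaling limit for the recycling sampler, nor studied it from a starting point far in the tail.

## 4 Proofs

We omit the superscript $d$. Put $h(y)=e^{-y/2}$. Convexity, $0\le h\le1$ and $|yh'(y)|\le1/e$ give
$$
|h(cy)-h(y)|\le|c-1|\qquad(c,y\ge0).\tag{4.1}
$$
All three lower bounds use the following lemma.

**Lemma 4.1.** *Let $h_d:\mathbb R^d\to[0,1]$ satisfy $h_d(X)-h(Y)\to0$ in probability under (2.1). Let $T_d^*\to\infty$, and suppose that*
$$
\max_{m\le M_d}\mathbb E|h_d(X_m)-h_d(X_0)|^2\to0\quad\text{whenever }M_d=o(T_d^*).
$$
*Then the rate is at least $T_d^*$.*

*Proof.* Suppose that a rate $T_d$ satisfies $T_d=o(T_d^*)$ along a subsequence. Choose $M_d\to\infty$ with $M_d/T_d\to\infty$, and with $M_d=o(T_d^*)$ along that subsequence.

Let $f(x)$ be $\cos x_1$ or $h(r_d(x))$, according to the sense of consistency. In both cases $\mathbb E[f(X)\mid Y]\to h(Y)$. Replacing $h_d(X_0)$ by $h_d(X_m)$ in the $m$-th term gives, along the subsequence,
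$$
\mathbb E[\mathrm{Err}_{M_d}(f)\,h_d(X_0)]=\mathrm{Cov}_{P_d}(f,h_d)+o(1)\to\mathrm{Var}\,h(Y)>0.
$$
Since $\mathrm{Err}_{M_d}(f)$ is bounded, it cannot tend to zero in probability. ∎

### 4.1 Proof of Proposition 3.1 and Theorem 3.1

*Proof of Proposition 3.1.* Work in $L^2(\mu)$, and set
$$
K=\int K_e\,\Gamma(de),\qquad \mathcal V=\int\|f-f_e\|_2^2\,\Gamma(de).
$$
Every contraction $T$ satisfies $\|g-Tg\|_2^2\le2(g,g-Tg)$. Since $K_ef_e=f_e$, we obtain for every $g$
$$
(g,f-Kf)=\int(g-K_e^*g,\ f-f_e)\,\Gamma(de)\le\{2(g,g-K^*g)\,\mathcal V\}^{1/2}.\tag{4.2}
$$
This plays the role of a sector condition (see Komorowski et al. [2012]).

Let $D_j=(f,f-K^jf)=\frac12\mathbb E|f(X_j)-f(X_0)|^2$, and choose $n\le m$ maximising $D_n$. Take $g=\sum_{j<n}K^{*j}f$. The left-hand side of (4.2) is then $D_n$. Since $\|f-K^{*j}f\|_2^2\le2D_j\le 2D_n$ for $j\le n$,
$$
(g,g-K^*g)=\sum_{j<n}\big\{D_n+(K^{*j}f-f,\ f-K^{*n}f)\big\}\le3nD_n.
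$$
Hence $D_n^2\le6nD_n\mathcal V$, and so $D_m\le6m\mathcal V$. ∎

*Proof of Theorem 3.1.* Take $f=h_d=h\circ r_d$ and $f_e(x)=h\big((\|x\|^2-\langle x,e\rangle^2)/d\big)$. By (4.1) and rotational symmetry,
$$
\|f-f_e\|_2^2\le\mathbb E\frac{\langle X,e\rangle^4}{\|X\|^4}=\frac3{d(d+2)}.
$$
Thus $\mathbb E|h_d(X_m)-h_d(X_0)|^2\le36m/d^2$, and Lemma 4.1 applies. ∎

### 4.2 Proof of Proposition 3.2 and Theorem 3.2

*Proof of Proposition 3.2.* Consider one RWM kernel $K$ with increment law $S$. Write $\Delta=\log p(x)-\log p(x+w)$ and $\nabla g=g(x+w)-g(x)$. We have $|\nabla f|\le L|\Delta|$. By the symmetry of $S$,
$$
(f,g-Kg)=\iint_{\Delta>0}e^{-\Delta}\,\nabla f\,\nabla g\ P(dx)S(dw).
$$
Given $x$ and $w$ with $\Delta>0$, the variance of $g$ after the accept–reject decision is $e^{-\Delta}(1-e^{-\Delta})(\nabla g)^2$. Its integral is at most $\mathbb E\,\mathrm{Var}(g(X_1)\mid X_0)=\|g\|_2^2-\|Kg\|_2^2$. The Cauchy–Schwarz inequality and $\Delta^2\le e^\Delta-1$ therefore give
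$$
(f,g-Kg)^2\le L^2\big(\|g\|_2^2-\|Kg\|_2^2\big).\tag{4.3}
$$

We sum these bounds by a telescoping argument of the kind used for the quantum union bound of J. Gao [2015]. Let $K_j$ now denote the RWM kernel with increment law $S_j$, and set $g_m=f$ and $g_{j-1}=K_jg_j$. Put
$$
D=(f,f-g_0)=\tfrac12\mathbb E|f(X_m)-f(X_0)|^2.
$$
By (4.3),
$$
D=\sum_{j=1}^m(f,g_j-K_jg_j)\le L\sqrt m\,\big(\|f\|_2^2-\|g_0\|_2^2\big)^{1/2}\le L\sqrt{2mD}.
$$
The last step uses $\|f\|_2^2-\|g_0\|_2^2=2D-\|f-g_0\|_2^2$. Hence $D\le2L^2m$. ∎

*Proof of Theorem 3.2.* Take $h_d=h\big(p_d^{-2/d}/(2\pi e)\big)$. This is a $(1/d)$-Lipschitz function of $\log p_d$, so $\mathbb E|h_d(X_m)-h_d(X_0)|^2\le4m/d^2$.

It remains to check that $h_d(X)-h(Y)\to0$. The ratio $\Lambda=p_d(X)/\phi_d(X;Y)$ has mean one. For $y'\ge y$ we have $\phi_d(x;y')\ge(y/y')^{d/2}\phi_d(x;y)$, so for every $\delta>0$
$$
\Lambda\ge e^{-d\delta/2}\,Q([Y,Ye^\delta]).
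$$
These two facts imply $d^{-1}\log\Lambda\to0$ in probability. By the law of large numbers, $\phi_d(X;Y)^{-2/d}\to2\pi eY$. Thus Lemma 4.1 applies. ∎

### 4.3 Proof of Theorem 3.3

Condition on the directions, and let $h_d=h\circ r_d$. Suppose $0\le m-l\le d/2$. The orthogonal complement $H$ of $e_{l+1},\dots,e_m$ has dimension $j\ge d/2$. The function $h_H(x)=h(\|\mathrm{proj}_Hx\|^2/j)$ takes the same value at $X_l$ and $X_m$.

Comparing both $h_d(X)$ and $h_H(X)$ with $h(Y)$ by (4.1), we get
$$
\|h_d-h_H\|_2\le\sqrt{2/d}+\sqrt{2/j}\le4/\sqrt d.
$$
Since $X_l$ and $X_m$ have law $P_d$, it follows that $\|h_d(X_m)-h_d(X_l)\|_2\le8/\sqrt d$. Dividing time into blocks of length $\lfloor d/2\rfloor$ gives, for $d\ge2$ and all $m$,
$$
\|h_d(X_m)-h_d(X_0)\|_2\le\frac8{\sqrt d}\Big(1+\frac{3m}d\Big).
$$
Lemma 4.1 completes the proof. ∎

### 4.4 Proof of Theorem 3.4

**Variables.** Let $u=\log y$, which has the positive $C^1$ density $\lambda(u)=e^uq(e^u)$. Let $a_i=\log t_i$. Under $\mu_d$, the triples $(\operatorname{sign}x_i,a_i,v_i)$ are i.i.d. and independent of $u$. Recall (3.1), and put
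$$
\sigma=\log(r_d(x)/y)=\log(1+\epsilon\xi).
$$
The proposal of Step 2 maps $u$ to $u+2\sigma$, each $a_i$ to $a_i-2\sigma$, and $\sigma$ to $-\sigma$. Its acceptance probability is
$$
\alpha=\min\{1,\ e^\kappa\lambda(u+2\sigma)/\lambda(u)\},\qquad \kappa=d(\sinh\sigma-\sigma).\tag{4.4}
$$

**Operators.** On $L^2(\mu_d)$, let $E_i$ integrate out the $i$-th triple. Then $\Pi=\prod_iE_i$ is the conditional expectation given $u$. Let $A$ be composition with $\tau$ in every coordinate, let $N=\prod_i\{(1-\epsilon)I+\epsilon E_i\}$, and let $B$ be the kernel of Step 2. The state $\omega_j$ after $j$ sweeps is a stationary Markov chain with operator
$$
K=ANB.
$$
Here $A$ is an isometry, $B$ is a self-adjoint contraction, and $\Pi AN=AN\Pi=\Pi$. The operator $N$ multiplies the Hoeffding component of order $l$ by $(1-\epsilon)^l$. Consequently
$$
\|g\|_2^2-\|Kg\|_2^2\ge\epsilon\|(I-\Pi)Bg\|_2^2.\tag{4.5}
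$$

The redraws will control functions orthogonal to the range of $\Pi$. Functions of $u$ will be controlled by a corrector that is linear in the momentum. This division follows the hypocoercivity method of Dolbeault et al. [2015].

**Lemma 4.2.** *If $\Pi g=0$, then $\big\|\sum_{j<n}g(\omega_j)\big\|_2\le3\|g\|_2\sqrt{n/\epsilon}$.*

*Proof.* Let $V$ be the square of the left-hand side. Set $G_0=0$ and $G_{j+1}=g+KG_j$. By stationarity,
$$
V=\sum_{j<n}\big\{\|g\|_2^2+2(g,KG_j)\big\}=\sum_{j<n}\big\{\|G_{j+1}\|_2^2-\|KG_j\|_2^2\big\}.
$$
The second expression and (4.5) give $V\ge\epsilon\sum_{j<n}\|(I-\Pi)BG_j\|_2^2$. Since $\Pi g=0$, we also have $(g,KG_j)=(g,AN(I-\Pi)BG_j)$. The first expression therefore gives
$$
V\le n\|g\|_2^2+2\|g\|_2\sqrt{nV/\epsilon}.
$$
As $\epsilon\le1$, this implies $\sqrt V\le(1+\sqrt2)\|g\|_2\sqrt{n/\epsilon}$. ∎

**Lemma 4.3.** *Let $|f|\le1$, $\psi\in L^2(\mu_d)$ and $w=(K\psi-\psi)/\epsilon$. If $n=\lfloor M/d\rfloor\ge1/\epsilon$, then, with an absolute constant $C$,*
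$$
\|\mathrm{Err}_M(f)\|_2\le\frac{C(1+\|\psi\|_2+\|w\|_2)}{\sqrt{n\epsilon}}+\|\Pi f-P_d(f)-\Pi w\|_2.
$$

*Proof.* Discarding the incomplete sweep changes the average by at most $2/n$. Let
$$
F_j=\frac1d\sum_{i=0}^{d-1}f(X_{jd+i}),\qquad F(\omega_j)=\mathbb E[F_j\mid\omega_j].
$$
The variables $F_j-F(\omega_j)$ are martingale differences of variance at most one. Their average has norm at most $n^{-1/2}$. Step 1 preserves $y$ and the conditional law given $y$, so $\Pi F=\Pi f$. Hence
$$
F-P_d(f)=w+(I-\Pi)(F-w)+\{\Pi f-P_d(f)-\Pi w\}.
$$
Lemma 4.2 bounds the time average of the second term. The triangle inequality bounds that of the third. For the first,
$$
\epsilon\sum_{j<n}w(\omega_j)=\psi(\omega_n)-\psi(\omega_0)-\sum_{j<n}\{\psi(\omega_{j+1})-K\psi(\omega_j)\}.
$$
The last sum is a martingale whose increments have variance $\|\psi\|_2^2-\|K\psi\|_2^2\le2\epsilon\|\psi\|_2\|w\|_2$. So the time average of $w$ has norm at most
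$$
\frac{2\|\psi\|_2}{n\epsilon}+\Big(\frac{2\|\psi\|_2\|w\|_2}{n\epsilon}\Big)^{1/2}.\qquad∎
$$

The next lemma constructs the corrector. Let $\gamma$ be the $N(0,8)$ density. For a function $\chi$ on $\mathbb R$, write $\chi_\epsilon=\epsilon^{-1}\chi(\cdot/\epsilon)$.

**Lemma 4.4.** *Fix a compact interval $\mathcal I$ and $L>0$, and let $\mathcal I'=\mathcal I+[-2,2]$. Let $b$ be measurable and zero outside $\mathcal I$, with $|b|\le L$ and $\int b=0$. Set*
$$
\varphi(u)=-\frac1{2\lambda(u)}\int_{-\infty}^ub,\qquad\psi=\zeta\varphi(u),\qquad w=\frac{K\psi-\psi}\epsilon.
$$
*Then, uniformly in $b$ as $d\to\infty$,*
$$
\|\psi\|_2+\|w\|_2=O(1),\qquad\big\|\Pi w-1_{\mathcal I'}\,(b*\gamma_\epsilon)/\lambda\big\|_2\to0.
$$

*Proof.* The function $\varphi$ vanishes outside $\mathcal I$, and its supremum and Lipschitz constant are bounded uniformly in $b$. Put
$$
\xi_1=\epsilon\sum_i\big(\partial_ak(a_i,v_i)-\tfrac12\big),\qquad R=\frac1d\sum_i(1+|a_i|+e^{2a_i}).
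$$
By (2.3) and the moment inequalities for i.i.d. sums, every moment of $\xi,\eta,\zeta,\xi_1$ and $R$ is bounded in $d$. In particular $\|\psi\|_2=O(1)$.

Let $\Omega=\{|\sigma|\le d^{-2/5}\}$. This set is invariant under Step 2. Outside $\Omega$ we have $|\xi|\ge d^{1/10}/2$, so $\mu_d(\Omega^c)$ decays faster than any power of $d$. By Hölder's inequality,
$$
\|\psi1_{\Omega^c}\|_2+\|\eta\varphi1_{\Omega^c}\|_2=o(\epsilon).\tag{4.6}
$$
On $\Omega$,
$$
|\sigma|\le2\epsilon|\xi|,\qquad|\sigma/\epsilon-\xi|\le4\epsilon\xi^2,\qquad|\kappa|\le d|\sigma|^3\le\min\{d^{-1/5},\,8\epsilon|\xi|^3\}.\tag{4.7}
$$

*Boundedness of $w$.* Note that $\zeta=\epsilon\sum_i(k(a_i,v_i)-\mathbb E\rho)$. Let $\zeta'$ be its value at the state proposed in Step 2. On $\Omega$, Taylor's formula and (2.3) give
$$
\zeta'=\zeta-2\sigma\Big(\frac1{2\epsilon}+\xi_1\Big)+O(\sigma^2R/\epsilon).
$$
By (4.7), the term $\sigma/\epsilon$ cancels the term $\xi$ in $\zeta=\xi+\eta$ up to $O(\epsilon\xi^2)$. Hence
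$$
|\zeta'-\eta|\le C\epsilon\,(|\xi\xi_1|+\xi^2R)\quad\text{on }\Omega.
$$
By (4.4) and (4.7), we also have $1-\alpha\le C\epsilon(|\xi|+|\xi|^3)$ on $\Omega\cap\{u\in\mathcal I\}$. Now
$$
B\psi-\eta\varphi(u)=\alpha(\zeta'-\eta)\varphi(u+2\sigma)+\alpha\eta\{\varphi(u+2\sigma)-\varphi(u)\}+(1-\alpha)\xi\varphi(u).
$$
Restricted to $\Omega$, each of the three terms has norm $O(\epsilon)$. On $\Omega^c$ we use $1_{\Omega^c}B\psi=B(\psi1_{\Omega^c})$ and (4.6). Thus $\|B\psi-\eta\varphi\|_2=O(\epsilon)$.

We have $N(\eta\varphi)=(1-\epsilon)\eta\varphi$, and (2.2) gives $A(\eta\varphi)=\psi$. Therefore
$$
K\psi-\psi=-\epsilon\psi+AN(B\psi-\eta\varphi),
$$
which proves $\|w\|_2=O(1)$.

*The projection $\Pi w$.* Since $\Pi\psi=0$ and $\Pi K=\Pi B$, (4.6) shows that $\Pi w$ is within $o(1)$, in $L^2$, of
$$
w_0=\epsilon^{-1}\Pi(B-I)(\psi1_\Omega).
$$
Set $H_\sigma(u)=\varphi(u)\min\{\lambda(u),e^\kappa\lambda(u+2\sigma)\}$. For any bounded function $g$ of $u$, the self-adjointness of $B$ gives
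$$
\epsilon\,(g,w_0)=\mathbb E\Big[1_\Omega\,\zeta\int H_\sigma(u)\{g(u+2\sigma)-g(u)\}\,du\Big],
$$
where the expectation is over the triples. After a change of variable,
$$
\lambda(u)w_0(u)=\epsilon^{-1}\,\mathbb E\big[1_\Omega\,\zeta\,\{H_\sigma(u-2\sigma)-H_\sigma(u)\}\big].\tag{4.8}
$$
This vanishes outside $\mathcal I'$.

The function $H_\sigma$ is Lipschitz. At almost every $u$, its derivative is either $(\varphi\lambda)'(u)=-b(u)/2$ or
$$
e^\kappa\{\varphi'(u)\lambda(u+2\sigma)+\varphi(u)\lambda'(u+2\sigma)\}.
$$
Since $\lambda$ is $C^1$, (4.7) shows that the latter is $-b(u)/2+o(1)$, uniformly in $u$, in $b$ and on $\Omega$.

Let $\ell(s)=\int_0^sb(u-2\epsilon s')\,ds'$. This function is $L$-Lipschitz and $\ell(0)=0$. By (4.8) and then (4.7), uniformly in $u$ and $b$,
$$
\lambda(u)w_0(u)=\mathbb E[1_\Omega\,\zeta\,\ell(\sigma/\epsilon)]+o(1)=\mathbb E[\zeta\,\ell(\xi)]+o(1).
$$
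By the central limit theorem and (2.3), $(\zeta,\xi)$ converges in law to a centred Gaussian pair $(\bar\zeta,\bar\xi)$ with $\mathbb E[\bar\zeta\bar\xi]=1$ and $\mathbb E\bar\xi^2=2$. The second moments do not depend on $d$, so the pairs can be coupled to converge in $L^2$. Hence $\mathbb E[\zeta\ell(\xi)]-\mathbb E[\bar\zeta\ell(\bar\xi)]\to0$ uniformly over such $\ell$. Stein's identity finally gives
$$
\mathbb E[\bar\zeta\,\ell(\bar\xi)]=\mathbb E\,b(u-2\epsilon\bar\xi)=(b*\gamma_\epsilon)(u).\qquad∎
$$

*Proof of Theorem 3.4.* Let $|f|\le1$ and $\bar f(u)=\Pi f=\int f(x)\phi_d(x;e^u)\,dx$. Differentiating under the integral gives
$$
|\bar f'|\le\tfrac12\,\mathbb E|\chi_d^2-d|\le1/\epsilon.
$$
Fix $\delta\in(0,1)$. Choose a compactly supported Lipschitz function $\theta:\mathbb R\to[0,1]$ with $\int(1-\theta)\lambda\le\delta^2$. Put
$$
c=\frac{\int\theta\bar f\lambda}{\int\theta\lambda},\qquad g=\theta\,(\bar f-c)\,\lambda.
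$$
Then $\int g=0$ and $\|g\|_\infty+\epsilon\,\mathrm{Lip}(g)\le C_1$, where $C_1$ depends only on $\theta$ and $Q$. The function $\bar f-P_d(f)-g/\lambda$ is $(1-\theta)(\bar f-c)$ minus its mean, so
$$
\|\bar f-P_d(f)-g/\lambda\|_2\le2\delta.\tag{4.9}
$$

Let $\mathcal I$ be a compact interval containing $\operatorname{supp}\theta+[-1,1]$. Choose $\delta'>0$ with $C_1\delta'(\int_{\mathcal I'}\lambda^{-1})^{1/2}\le\delta$. The Fourier transform of $\gamma$ has no zeros. By Wiener's Tauberian theorem, the functions $\chi*\gamma$ with $\chi\in C_c(\mathbb R)$ are therefore dense in $L^1(\mathbb R)$. Choose $\chi$ so that $\chi*\gamma$ is within $\delta'$ of the uniform density on $[-\delta',\delta']$.

Set $b=g*\chi_\epsilon$. For large $d$ it vanishes outside $\mathcal I$, and
$$
\int b=0,\qquad|b|\le C_1\|\chi\|_{L^1},\qquad\|b*\gamma_\epsilon-g\|_\infty\le C_1\delta'.
$$
None of $\theta,\mathcal I,\chi$ depends on $f$ or $d$. Lemma 4.4 thus provides $\psi$ and $w$ of bounded norm with $\|\Pi w-g/\lambda\|_2\le\delta+o(1)$, uniformly in $f$.

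If $M_d/d^{3/2}\to\infty$, then $\lfloor M_d/d\rfloor\,\epsilon\to\infty$. Lemma 4.3 and (4.9) give
$$
\limsup_{d\to\infty}\ \sup_{|f|\le1}\|\mathrm{Err}_{M_d}(f)\|_2\le3\delta.
$$
Since $\delta$ is arbitrary, the convergence follows. Optimality is Theorem 3.3. ∎

## A Proof of Lemma 2.1

Write $a=\log t$ and $a^*=\log t^*$. We have $e^a-1-a=\vartheta(a)^2$ for a smooth increasing diffeomorphism $\vartheta$ of $\mathbb R$. Hence $a^*=\vartheta^{-1}(-\vartheta(a))$ is a smooth involution. Differentiating $t^*-a^*=t-a$ gives $da^*/da=-J(t)$. Also $J(t^*)=1/J(t)$.

*Invariance.* Use the coordinates $(a,v)\in\mathbb R\times(0,1)$, and ignore null sets. The first branch of $\tau$ maps $\{v<J\}$ bijectively onto $\{v>1-J\}$, with absolute Jacobian $J\cdot J^{-1}=1$. The second branch is a shear of $\{v>J\}$ onto $\{v<1-J\}$. So $\tau$ is a bijection that preserves Lebesgue measure. It also preserves the density, which is proportional to $(te^{-t})^{1/2}$.

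*Identity (2.2).* Since $J\cdot(1-t^*)=t-1$, both $(1-v/J)(t-1)$ and $(v-J)(t^*-1)$ equal $v(t^*-1)+t-1$. These are the values of $\rho\circ\tau$ on the two branches.

*Bounds.* We have $t^*\le2(t^*-\log t^*)=2(t-a)$, and
$$
\partial_at^*=(t-1)\frac{t^*}{t^*-1},\qquad\partial_a^2t^*=(t-J^2)\frac{t^*}{t^*-1}.
$$
For $|a|\ge1$, the value $t^*$ is bounded away from $1$. Hence $t^*/|t^*-1|\le C$ and $J\le C(1+t)$ there. Together with smoothness on $[-1,1]$, this proves the bound in (2.3). That bound has moments of all orders.

*Expectations.* By invariance, $\mathbb Ek^2=\mathbb E\rho^2=\mathbb E\{k-(t-1)\}^2$. Since $\mathbb E(t-1)^2=2$, this gives $\mathbb E[k\cdot(t-1)]=1$. The density of $a$ has logarithmic derivative $(1-t)/2$. Integration by parts therefore yields $\mathbb E[\partial_ak]=\frac12\mathbb E[k\cdot(t-1)]=\frac12$. ∎
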